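\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ppn}{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Identifiability with Non-Factorized Priors: \\ A First-Order Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned representation can support causal reasoning only if the data determine it. For NF-iVAE, a latent variable model whose prior has a ReLU network among its sufficient statistics, the main theorem of \citet{lu2021} states that the latent variables are determined up to a permutation and a componentwise transformation. The existing proof differentiates twice and imports a rank lemma to solve the resulting linear system. We give a self-contained proof that differentiates once and needs no rank lemma. It rests on one observation: if a true latent variable depended on two recovered ones, the curve traced by its sufficient statistics would contain a flat piece. We also show that the last clause of the theorem, which matches the sufficient statistics, omits a linear term and is false as printed. We prove it with this term, and we prove the printed form under a condition that is necessary and that always holds for the prior used in practice. Finally, we describe what remains true when the decoder is only injective and measurable.
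\end{abstract}

\section{Introduction}

Two generative models can fit the same data perfectly and still disagree about what their latent variables mean. In images of colored digits, one model may keep shape and color in separate coordinates while another blends them. A predictor that is meant to ignore color can be built by discarding coordinates of the first model, but not of the second. Methods that select causal features from a representation therefore need an identifiability theorem.

Such theorems are available when the latent distribution varies with an observed auxiliary variable \citep{hyvarinen2019}. The identifiable variational autoencoder (iVAE) of \citet{khemakhem2020} assumes that the latent variables are independent given this variable. That fails when the auxiliary variable is a label with several latent causes, so \citet{lu2021} added a ReLU network to the sufficient statistics and called the resulting model NF-iVAE. Its identifiability, their Theorem~1, underlies their method of invariant causal representation learning. The proof first obtains an affine relation between true and recovered statistics. It then takes mixed second derivatives, assembles a system with two unknowns per latent variable, and appeals to Lemma~5 of \citet{khemakhem2020} for the rank of that system.

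We replace the second-order argument with a short geometric one. The sufficient statistics of one true latent variable trace a curve. Wherever the network is affine, the position on this curve is a sum of functions of the individual recovered variables. If two of them moved the point, the first would fix the tangent direction while the second slid the point along the curve. The curve would then have a flat piece, which is what a strongly exponential family forbids.

One correction to the statement is unavoidable. A ReLU network can represent linear functions, and these can be moved into the factorized statistics without changing the model. The recovery of the latent variables is unaffected, but the relation between the statistics acquires a linear term. We determine exactly when this term can be removed.

Our contributions are as follows: (1) We prove the identifiability of NF-iVAE using first derivatives only, without citing any identifiability result (Theorem~\ref{thm:main}; the entire proof is Appendix~\ref{app:main}); (2) We show that the correction is necessary (Proposition~\ref{prop:sharp} and Section~\ref{sect:linear}); (3) In a supplement that the main proof does not use, we treat decoders with no smoothness at all (Theorem~\ref{thm:rough}).

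\section{Preliminaries}

\subsection{Variational Autoencoders with Non-Factorized Priors}\label{sect:model}

Let $O\in\R^d$ be the observation and $U$ the auxiliary variable, which in \citet{lu2021} is the pair $(Y,E)$ of target and environment. The latent vector $X$ takes values in a product of open intervals $\cX=\cX_1\times\dots\times\cX_n$, for example $\R^n$. A model $\theta=(f,T,\lambda)$ is given by
\begin{equation}\label{eq:model}
O=f(X)+\epsilon,\qquad
p_{T,\lambda}(x\mid u)=\frac{Q(x)}{\mathcal Z(u)}\exp\big[T(x)^\top\lambda(u)\big].
\end{equation}
Here the decoder $f:\cX\to\R^d$ is injective and Borel, the noise $\epsilon$ is independent of $(X,U)$, and $Q>0$ almost everywhere. The sufficient statistics are
\[
T(x)=\big(T_1(x_1),\dots,T_n(x_n),T_{NN}(x)\big)\in\R^k,
\]
where each \emph{block} $T_i:\cX_i\to\R^{k_i}$ has dimension $k_i\ge2$ and $T_{NN}$ is a ReLU network. The space $\cX$, the noise law, and the dimensions $k$ and $\sum_ik_i$ are common to all models. The base measures may differ.

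Theorem~1 of \citet{lu2021} lists four conditions:
\begin{enumerate}
\item[(i)] the characteristic function $\varphi_\epsilon$ of the noise is nonzero almost everywhere;
\item[(ii)] $f$ is injective and its mixed second derivatives exist;
\item[(iii)] the blocks $T_i$ are twice differentiable;
\item[(iv)] for some $u^0,\dots,u^k$, the $k\times k$ matrix $L$ with columns $\lambda(u^l)-\lambda(u^0)$, $l=1,\dots,k$, is invertible.
\end{enumerate}
It concludes that the law of $O$ given $U$ determines the latent variables up to a permutation and componentwise maps, and that these maps carry each recovered block to the true block up to an affine transformation.

\subsection{ReLU Networks}

A ReLU network is continuous, and there are finitely many hyperplanes such that it is affine on each connected component of their complement in $\cX$. (This follows by induction on the layers, cutting each component along the hyperplanes where a new unit switches on.) We call these components \emph{cells}. They are open and convex, and every nonempty open subset of $\cX$ meets one of them. Composing a ReLU network with affine maps on either side gives another ReLU network.

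\section{Problem Setup}

Throughout, $\theta$ is the true model and $\tilde\theta=(\tilde f,\tilde T,\tilde\lambda)$ is a recovered model with the same law of $O$ given $U=u$ for every $u$. We write $z$ for the recovered latent vector and study the map
\[
w=f^{-1}\circ\tilde f,
\]
which sends recovered latent variables to true ones.

\subsection{A Motivating Example}

Suppose that a smooth function $s(z_1,z_2)$ and its square are both of the form $\alpha(z_1)+\beta(z_2)$. Then neither $\partial_1s$ nor $\partial_1(s^2)=2s\,\partial_1s$ depends on $z_2$. Wherever $\partial_1s\neq0$, their ratio $2s$ does not depend on $z_2$ either. Thus $s$ cannot vary with both coordinates at once.

The ratio $2s$ is the slope of the parabola $t\mapsto(t,t^2)$ at $t=s$, and all that matters is that this slope is not constant on any interval. The same reasoning therefore applies to any curve without flat pieces.

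\subsection{Assumptions on the Decoder}

\begin{asm}\label{asm:decoder}
The decoders $f$ and $\tilde f$ have the same image, and $w$ is a $C^1$ diffeomorphism of $\cX$.
\end{asm}

This makes explicit how condition (ii) is used by \citet{lu2021}. Their proof forms the Jacobians of $f^{-1}$ and $\tilde f^{-1}$ on a common image, treats $\tilde f^{-1}\circ f$ as a bijection of $\cX$, and differentiates it twice. Some such convention is needed for the theorem to be true (Section~\ref{sect:images}). Section~\ref{sect:forward} covers weaker readings of (ii), including the literal one.

\subsection{Assumptions on the Prior}

\begin{asm}\label{asm:strong}
Each block $T_i$ is strongly exponential: for $a\neq0$, the function $a^\top T_i$ is not constant on any set of positive measure.
\end{asm}

This standing assumption of iVAE is also invoked in the proof of Theorem~5 of \citet{lu2021}. It cannot simply be omitted. If $T$ and $Q$ were constant on a ball, every volume-preserving diffeomorphism supported in that ball would preserve all the priors.

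The next assumption concerns only the last clause of the theorem.

\begin{asm}\label{asm:linear}
For each $j$, if the coordinate $z_j$ is an affine function of $\tilde T(z)$ on $\cX$, then it is an affine function of $\tilde T_j(z_j)$.
\end{asm}

It holds for every network when the blocks are $(z_j,z_j^2)$, as in the implementation of \citet{lu2021}. In the last step of their Theorem~5, they infer from linear independence that a combination of the statistics depending on $z_j$ alone has no coefficients outside the $j$-th block. This inference is not valid in general. Read as a hypothesis, it implies Assumption~\ref{asm:linear}.

\section{First-Order Identifiability}

Our main result is the following.

\begin{thm}\label{thm:main}
Suppose that conditions (i) and (iv) and Assumptions~\ref{asm:decoder} and~\ref{asm:strong} hold, and that the blocks $T_i$ and $\tilde T_i$ are differentiable. Then there are a permutation $\pi$ and diffeomorphisms $h_i:\cX_{\pi(i)}\to\cX_i$ with the following properties.
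\begin{enumerate}
\item[(a)] $w(z)=\big(h_1(z_{\pi(1)}),\dots,h_n(z_{\pi(n)})\big)$ for all $z\in\cX$.
\item[(b)] There are matrices $A_i$ and vectors $b_i,c_i$ such that
\begin{equation}\label{eq:blocks}
T_i(h_i(t))=A_i\tilde T_{\pi(i)}(t)+b_it+c_i\qquad\text{for all }t\in\cX_{\pi(i)}.
\end{equation}
\item[(c)] Under Assumption~\ref{asm:linear}, one can take all $b_i=0$ and all $A_i$ square and invertible.
\end{enumerate}
\end{thm}

Parts (a) and (c) together are the conclusion of Theorem~1 of \citet{lu2021}.\footnote{Their appendix also asserts that $T_{NN}\circ w$ is an affine function of $\tilde T_{NN}$ alone. This is not part of their Theorem~1, and we do not claim it: with blocks $(x_i,x_i^2)$, the networks $|x_1-x_2|$ and $|x_1-x_2|+x_1$ define the same family of priors.} The argument has three phases, which we now describe. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Phase 1: Comparing Likelihood Ratios}

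The first phase is known \citep{khemakhem2020,xi2023}, and we prove it for completeness. An injective map preserves likelihood ratios, and the log-likelihood ratios of an exponential family are affine in its statistics.

\begin{lem}\label{lem:affine}
Under conditions (i) and (iv), $w$ is defined almost everywhere and carries each recovered prior to the corresponding true prior. Moreover, there are a matrix $A$ and a vector $c$ such that $T(w(z))=A\tilde T(z)+c$ for almost every $z$.
\end{lem}

The rows of this identity that belong to the block $T_i$ read
\begin{equation}\label{eq:rows}
T_i(w_i(z))=\sum_{j=1}^nA_{ij}\tilde T_j(z_j)+N_i(z),
\end{equation}
where the $A_{ij}$ are submatrices of $A$, and $N_i$ is an affine function of $\tilde T_{NN}$ and hence a ReLU network.

\subsection{Phase 2: Separating the Coordinates}

The second phase treats Eq.~\eqref{eq:rows} for one $i$ at a time.

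\begin{lem}\label{lem:curve}
Let $I$ be an open interval and $\gamma:I\to\R^q$, $q\ge2$, a differentiable curve such that, for $a\neq0$, $a^\top\gamma$ is not constant on any nondegenerate interval. Let $s:\cX\to I$ be $C^1$ with nowhere vanishing gradient. If
\[
\gamma(s(z))=\sum_{j=1}^ng_j(z_j)+N(z)\qquad\text{for all }z\in\cX,
\]
where the $g_j$ are differentiable and $N$ is a ReLU network, then $s$ is a function of a single coordinate.
\end{lem}

\subsection{Phase 3: Matching the Sufficient Statistics}

Once $w_i$ depends on one coordinate, we freeze the others in Eq.~\eqref{eq:rows}. Every term except the network is differentiable, so the network can have no kink along the remaining line. This gives the term $b_it+c_i$ in Eq.~\eqref{eq:blocks}, and Assumption~\ref{asm:linear} lets the block absorb $b_it$. No weaker condition on the recovered model would suffice.

\begin{ppn}\label{prop:sharp}
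Let $\tilde\theta$ satisfy (i)--(iv) and have strongly exponential blocks, but violate Assumption~\ref{asm:linear}. Then there is a model $\theta$ with the same decoder and the same priors, also satisfying (i)--(iv) and having strongly exponential blocks, for which Eq.~\eqref{eq:blocks} cannot hold with all $b_i=0$.
\end{ppn}

\section{Examples}

\subsection{Quadratic Blocks}

Let $T_i(t)=\tilde T_i(t)=(t,t^2)$, with arbitrary networks. Assumptions~\ref{asm:strong} and~\ref{asm:linear} hold automatically. By Theorem~\ref{thm:main}, both $h_i$ and $h_i^2$ are polynomials of degree at most two, so $h_i$ is affine. The latent variables are thus identified up to permutation, scaling and translation, as \citet{sorrenson2020} showed for factorized Gaussian priors.

\subsection{A Linear Term That Cannot Be Removed}\label{sect:linear}

Take $\cX=\R^n$, $f=\tilde f=\mathrm{id}$, Gaussian noise, $Q(x)=\exp(-\sum_ix_i^6)$, and
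\[
T_i(t)=(t+t^2,\,t^4),\qquad \tilde T_i(t)=(t^2,\,t^4),\qquad T_{NN}(x)=\tilde T_{NN}(x)=x.
\]
The last map is the network $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. We have $T=M\tilde T$ for an invertible matrix $M$, so $\lambda(u)=u\in\R^{3n}$ and $\tilde\lambda(u)=M^\top u$ give the same priors. Both models satisfy (i)--(iv) and Assumptions~\ref{asm:decoder} and~\ref{asm:strong}. Even the full vectors $T$ and $\tilde T$ are strongly exponential. However, $T_i\circ h$ is injective for every injective $h$, whereas every affine function of a block $\tilde T_j$ is even. The last clause of Theorem~1 of \citet{lu2021} therefore fails for this pair.

\subsection{Smooth Decoders with Different Images}\label{sect:images}

Take $\cX=\R^2$, Gaussian noise, and the involution $w(z)=(\sgn(z_2)z_1,\,1/z_2)$ of $\{z_2\ne0\}$. Put $\phi(x)=e^{-x_2^2}(1,x_1,x_2)$ and $\psi=\phi\circ w$, extended by zero to $\{x_2=0\}$. The decoders $f=(\phi,\psi)$ and $\tilde f=(\psi,\phi)$ are smooth and injective, and $f\circ w=\tilde f$ off that axis. With $\sigma(t)=1/(1+t^2)$, give both models
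\begin{gather*}
T_1(t)=(t^2,t^4),\qquad T_2=(\sigma,\sigma^2),\qquad T_{NN}(x)=|x_1|,\\
Q(x)=|x_2|^{-1}\exp(-x_1^6-x_2^2-x_2^{-2}).
\end{gather*}
The map $w$ preserves $Q(x)\,dx$. Since $\sigma(1/t)=1-\sigma(t)$, we have $T\circ w=MT+c$ with $M$ invertible. Hence $\lambda(u)=u\in\R^5$ and $\tilde\lambda(u)=M^\top u$ give the same observations. Conditions (i)--(iv) and Assumption~\ref{asm:strong} hold, yet $w_1$ depends on both coordinates. So the literal condition (ii) cannot replace Assumption~\ref{asm:decoder}.

\section{Related Work}

\paragraph{Identifiable Latent Variable Models}
The mixed-derivative method with a rank condition on first and second derivatives appears in \citet{hyvarinen2019}. \citet{khemakhem2020} derived the rank condition for strongly exponential blocks of dimension at least two. They also have a separate result, assuming only first derivatives, for one-dimensional non-monotonic blocks. The closest work is \citet{lu2021}, with conference version \citet{lu2022}. The model, the theorem, and the idea of exploiting the local linearity of the network are theirs, and they credit parts of their proof to Wenlin Chen. Arguments of the same second-order kind are used for additive decoders \citep{lachapelle2023}, and the recent framework of \citet{yi2026} treats nonlinear ICA by reducing it to the same rank argument. \citet{xi2023} showed that the affine relation of Lemma~\ref{lem:affine} needs neither smooth decoders nor independent components. \citet{kivva2022} and \citet{wu2026} handle non-smooth decoders in a different setting, with piecewise affine maps and Gaussian mixture priors.

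\paragraph{Additive Representations}
Studying separability through ratios of first partial derivatives goes back at least to \citet{leontief1947}. The local part of Lemma~\ref{lem:curve} is a relative of the classical fact that an additive utility representation is unique up to an affine map \citep{debreu1960}. Using connectedness to make a locally defined permutation global is also standard; see, e.g., \citet{lachapelle2023}. What we add is the observation that this elementary reasoning can replace the rank argument for iVAE and NF-iVAE. We are not aware of an earlier proof along these lines.

\section{Looking Forward: Decoders without Derivatives}\label{sect:forward}

Practical decoders often have kinks. The right-hand side of Eq.~\eqref{eq:rows}, however, does not involve the decoders, and it takes values in a curve however irregular they are. This leads to a version of the result without Assumption~\ref{asm:decoder}.

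\begin{thm}\label{thm:rough}
Suppose that conditions (i) and (iv) and Assumption~\ref{asm:strong} hold, and that the blocks $T_i$ and $\tilde T_i$ are $C^1$. Then there are a permutation $\pi$, matrices $A_i$, and continuous piecewise affine functions $r_i$ such that
\[
T_i(w_i(z))=A_i\tilde T_{\pi(i)}(z_{\pi(i)})+r_i(z_{\pi(i)})\qquad\text{for almost every }z.
\]
If $T_i$ is injective, $w_i$ agrees almost everywhere with a function of $z_{\pi(i)}$. If $w$ is defined and continuous on all of $\cX$, every $w_i$ is a function of $z_{\pi(i)}$.
\end{thm}

In particular, suppose only that $w$ is a continuous bijection of $\cX$ with partial derivatives. Then it is componentwise, and Steps II and III in Part III of Appendix~\ref{app:main} apply unchanged to give parts (b) and (c) of Theorem~\ref{thm:main}. For quadratic blocks, the latent variables are recovered componentwise for every injective Borel decoder.

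All of these statements assume an exact fit. It would be useful to know whether a lower bound on the curvature of the blocks turns Lemma~\ref{lem:curve} into a stability estimate for models that fit only approximately.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part I proves Lemma~\ref{lem:affine}, Part II proves Lemma~\ref{lem:curve}, and Part III deduces the theorem. The differences from the proof of \citet{lu2021} are these.
\begin{itemize}
\item Part I uses no Jacobian volumes, and the invertibility of $A$ is never needed.
\item Part II replaces the mixed second derivatives, the $k\times2n$ linear system, and the external rank lemma. It also shows that the permutation cannot change from one cell to another.
\item Part III accounts for the contribution of the network to the blocks.
\end{itemize}

\subsubsection{Part I}

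\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Let $P_u$ and $\tilde P_u$ be the two priors at $u$, and let $X\sim P_u$ and $Z\sim\tilde P_u$. The observations have the same law, so $\varphi_{f(X)}\varphi_\epsilon=\varphi_{\tilde f(Z)}\varphi_\epsilon$. By (i) and continuity, $f(X)$ and $\tilde f(Z)$ have the same characteristic function, and hence the same law. Thus $\tilde f(Z)$ lies in $f(\cX)$ almost surely, and $w(Z)\sim P_u$.\footnote{An injective Borel map between Borel subsets of Euclidean spaces sends Borel sets to Borel sets \citep[Corollary~15.2]{kechris1995}, so all sets and maps here are measurable. All priors have the same null sets as Lebesgue measure on $\cX$.}

Let $\rho_u=dP_u/dP_{u^0}$. Since $w$ is injective, every Borel set $B$ in its domain satisfies
\[
\tilde P_u(B)=P_u(w(B))=\int_{w(B)}\rho_u\,dP_{u^0}=\int_B\rho_u\circ w\,d\tilde P_{u^0}.
\]
Hence $\rho_u\circ w=d\tilde P_u/d\tilde P_{u^0}$ almost everywhere. Taking logarithms at $u=u^1,\dots,u^k$ and using Eq.~\eqref{eq:model} gives
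\[
L^\top T(w(z))=\tilde L^\top\tilde T(z)+\text{const},
\]
where $\tilde L$ has columns $\tilde\lambda(u^l)-\tilde\lambda(u^0)$. Multiply by $L^{-\top}$.
\end{proof}

\subsubsection{Part II}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The open sets $\Omega_j=\{z:\partial_js(z)\ne0\}$ cover $\cX$. It suffices to show that they are disjoint. Indeed, $\cX$ is connected, so one of them is then all of $\cX$, and the other partial derivatives of $s$ vanish throughout the box $\cX$.

Suppose that $\Omega_j\cap\Omega_m$ is nonempty, with $j\neq m$. It contains a ball lying in one cell of $N$. On this ball $\partial_jN$ is a constant vector $b$, and differentiating in $z_j$ gives
\[
\gamma'(s(z))\,\partial_js(z)=g_j'(z_j)+b.
\]
Let $z$ run along a segment in the ball parallel to the $m$-th axis. The right-hand side is then a fixed vector of $\R^q$. As $q\geq2$, it is orthogonal to some $a\ne0$. Since $\partial_js\ne0$, we get $a^\top\gamma'(s(z))=0$ along the segment. Since $\partial_ms\ne0$, the values $s(z)$ fill a nondegenerate interval. So $a^\top\gamma$ is constant on that interval, a contradiction.
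\end{proof}

\subsubsection{Part III}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By continuity, the identity of Lemma~\ref{lem:affine}, and hence Eq.~\eqref{eq:rows}, holds everywhere.

\medskip\noindent\textbf{Step I.}
The gradient of $w_i$ is a row of an invertible Jacobian, so it never vanishes. Lemma~\ref{lem:curve} with $\gamma=T_i$ and $s=w_i$ gives $w_i(z)=h_i(z_{\pi(i)})$ for some index $\pi(i)$. Since $w$ is injective, every index occurs, so $\pi$ is a permutation. Each $h_i$ is a diffeomorphism because $w$ is. This proves (a).

\medskip\noindent\textbf{Step II.}
Put $j=\pi(i)$ and $A_i=A_{ij}$. The function $T_i(h_i(t))-A_i\tilde T_j(t)$ is differentiable. Freezing all coordinates except $z_j=t$ in Eq.~\eqref{eq:rows} shows that it is also piecewise affine, with finitely many pieces. Adjacent pieces must have equal slopes, so the function has the form $b_it+c_i$. This proves (b).

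\medskip\noindent\textbf{Step III.}
By Lemma~\ref{lem:affine}, $b_iz_j=T_i(w_i(z))-A_i\tilde T_j(z_j)-c_i$ is an affine function of $\tilde T(z)$. If $b_i\neq0$, then so is $z_j$, and Assumption~\ref{asm:linear} lets us absorb $b_it$ by changing $A_i$ and $c_i$. Now $a^\top A_i=0$ makes $a^\top T_i$ constant, which forces $a=0$. So $A_i$ has independent rows, and $k_i\le\tilde k_{\pi(i)}$. Both sides have the same sum over $i$, so every $A_i$ is square and invertible. This proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Suppose that $z_j=a^\top\tilde T(z)+a_0$, but that $z_j$ is not an affine function of $\tilde T_j(z_j)$. Let $e\in\R^k$ be the unit vector of the first entry of the $j$-th block. For small $\delta\ne0$ the matrix $M=I+\delta ea^\top$ is invertible. Keep the decoder and the base measure, and set
\[
T(z)=\tilde T(z)+\delta z_je=M\tilde T(z)+\delta a_0e,\qquad \lambda=M^{-\top}\tilde\lambda.
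\]
The priors are unchanged, (i)--(iv) still hold, and $w$ is the identity. The block $T_j$ is not an affine function of $\tilde T_j$, since otherwise $z_j$ would be one.

It remains to choose $\delta$ so that $T_j$ is strongly exponential. If $\delta\neq0$ is a bad value, then $\alpha_\delta^\top\tilde T_j(t)+\delta\alpha_{\delta,1}t$ is constant on a set $S_\delta$ of positive measure, for some $\alpha_\delta\ne0$. As $\tilde T_j$ is strongly exponential, $\alpha_{\delta,1}\ne0$, and we may scale so that $\alpha_{\delta,1}=1/\delta$. For distinct bad values $\delta,\delta'$, the vector $\alpha_\delta-\alpha_{\delta'}$ is nonzero and $(\alpha_\delta-\alpha_{\delta'})^\top\tilde T_j$ is constant on $S_\delta\cap S_{\delta'}$, so this intersection is null. A family of subsets of $\R$ of positive measure with pairwise null intersections is countable. Hence all but countably many small $\delta$ work.
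\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}

\begin{proof}
We use two facts from calculus. A $C^1$ curve in the plane is a null set. A $C^1$ map from an open subset of $\R^n$ to $\R^2$ that sends almost every point into a given null set has rank at most one everywhere. (Near a point of rank two, the map is a projection after a $C^1$ change of coordinates, so preimages of null sets are null there.)

Fix $i$, put $g_j=A_{ij}\tilde T_j$, and let $G(z)=\sum_jg_j(z_j)+N_i(z)$. By Lemma~\ref{lem:affine}, $G=T_i\circ w_i$ almost everywhere, and preimages of null sets under $w$ are null. Every line in $\R^{k_i}$ lies in a hyperplane, so Assumption~\ref{asm:strong} implies that
\begin{equation}\label{eq:noline}
G\text{ maps no nonempty open set into a line.}
\end{equation}
The two facts, applied to each pair of entries of $G$, show that its Jacobian has rank at most one in every cell of $N_i$.

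\medskip\noindent\textbf{Step I.}
We show that at each point $p$ of a cell, at most one partial derivative of $G$ is nonzero. Otherwise $\partial_jG(p)$ and $\partial_mG(p)$, with $j\ne m$, span the same line $\ell$. Take an open box around $p$ inside the cell, a point $z$ in it, and any index $l$. Let $p'$ be $p$ with its $l$-th coordinate replaced by $z_l$. Within the cell, each partial derivative depends only on its own coordinate. So $\partial_lG(z)=\partial_lG(p')$, and at least one of $\partial_jG(p')$ and $\partial_mG(p')$ still spans $\ell$. The rank bound at $p'$ gives $\partial_lG(z)\in\ell$. Hence $G$ maps the box into a translate of $\ell$, contradicting \eqref{eq:noline}.

\medskip\noindent\textbf{Step II.}
On the cells, the vectors $-\partial_jN_i$ take values in a finite set $F$. If $g_j$ is not affine, its continuous derivative avoids $F$ on some open interval, and $\partial_jG\ne0$ at all points of cells with $z_j$ in that interval. If two of the $g_j$ were not affine, some point of a cell would thus violate Step I. So there is an index $j=\pi(i)$ such that $g_m$ is affine for all $m\ne j$.

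For $m\ne j$, the vector $\partial_mG$ is then constant on each cell. If it were nonzero on a cell, Step I would make $G$ map that cell into a line. So it is zero. Therefore $G$ is constant along each line parallel to the $m$-th axis that is not contained in one of the hyperplanes bounding the cells, and by continuity along every line parallel to that axis. Thus $G$ depends on $z_j$ alone. Freezing the other coordinates gives $G(z)=A_{ij}\tilde T_j(z_j)+r_i(z_j)$, with $r_i$ continuous and piecewise affine.

\medskip\noindent\textbf{Step III.}
Suppose that $\pi(i)=\pi(i')$ with $i\neq i'$. Since $w$ carries recovered priors to true priors, the map $x\mapsto(T_{i,1}(x_i),T_{i',1}(x_{i'}))$ sends almost every point into a piecewise $C^1$ curve. But neither entry is constant, so this map has rank two somewhere, a contradiction. Hence $\pi$ is a permutation.

If $T_i$ is injective, then $w_i=T_i^{-1}\circ G$ almost everywhere. If $w$ is continuous on $\cX$, then $T_i\circ w_i=G$ everywhere. In that case $w_i$ maps each slice $\{z:z_{\pi(i)}=t\}$ onto an interval on which $T_i$ is constant, and by Assumption~\ref{asm:strong} this interval is a single point.
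\end{proof}

\end{document}
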